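\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\PP}{\mathbb{P}}
\DeclareMathOperator{\tr}{tr}

\title{A direct proof of weak well-posedness for the mean-field crowd model with sticky walls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the weak existence and uniqueness theorem of Aurell and Djehiche for sticky reflected stochastic differential equations (SDEs) of mean-field type with boundary diffusion. The hypotheses are theirs: the domain is bounded with $C^2$ boundary, and the controlled drift is progressively measurable, of linear growth, and Lipschitz in the mean field for the total variation distance. The original argument imports the uncontrolled process from the theory of Dirichlet forms. We use no prior result on sticky processes. After a change of drift, the distance to the wall is locally a one-dimensional sticky Brownian motion, given by an explicit formula, and the other coordinates solve a Lipschitz equation. The mean field is then handled by one application of the It\^o isometry.
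\end{abstract}

\section{Introduction}

A pedestrian who reaches a wall may remain there for a while and walk along it. Instantaneous reflection cannot describe this, so Aurell and Djehiche \cite{AD} based their crowd model on a sticky reflected SDE with boundary diffusion. Their main theorem \cite[Thm.~1]{AD}, on which their control problem and particle approximation rest, says that each admissible control determines exactly one law for the pedestrian's path. The difficulty lies at the wall, where the diffusion matrix jumps and loses rank.

\subsection{Sticky reflection and boundary diffusion}

Sticky boundary conditions go back to Feller \cite{Feller} and Wentzell \cite{Wentzell}. On the half-line, It\^o and McKean \cite{IM} obtained the paths by slowing down a reflected Brownian motion. Engelbert and Peskir \cite{EP} give a modern treatment of the corresponding SDE.

In a half-space, Watanabe's method \cite[Sect.~IV.7]{IW} covers general Lipschitz coefficients. It starts from a non-sticky equation with an autonomous normal coordinate, whose boundary noise is a second Brownian motion run at the local time. General coefficients are reached by a rotation of the noise, a time change and a change of drift. A further time change of the whole process creates the stickiness. Graham \cite{Graham} developed the probabilistic approach in curved domains.

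Grothaus and Vo{\ss}hall \cite{GV} construct the process in a bounded $C^2$ domain from a Dirichlet form. This yields a solution of the SDE for quasi-every starting point, and elliptic regularity under Wentzell boundary conditions extends the result to every starting point. Their work is the input used in \cite{AD}.

\subsection{Mean-field drifts and total variation}

Nondegenerate equations with a bounded drift that is Lipschitz in total variation were solved by Jourdain \cite{Jourdain}. The shortest argument we know is Lacker's \cite{Lacker}, which computes a relative entropy by Girsanov's theorem, applies Pinsker's inequality, and iterates a map on path laws. It assumes an invertible diffusion matrix and a strongly solvable driftless equation. The proof in \cite{AD} runs the same scheme on top of the process of \cite{GV}. Mishura and Veretennikov \cite{MV} prove uniqueness for related equations through the second moment of the Girsanov density.

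\subsection{Synopsis}

Let $\D\subset\R^d$ be non-empty, open and bounded, with $C^2$ boundary $\Gamma$. Denote by $n$ the outward unit normal, by $\pi:=I-nn^*$ the tangential projection, and by $\kappa:=\operatorname{div}_\Gamma n$ the mean curvature. For a stickiness constant $\gamma>0$, put
\begin{equation}\label{eq:coeff}
 a:=-1_\Gamma\,\frac12\Big(\frac1\gamma+\kappa\Big)n,
 \qquad
 \sigma:=1_{\D}\,I+1_\Gamma\,\pi .
\end{equation}
Both coefficients vanish outside $\bar\D$. Given a control $u$ and a point $x_0\in\bar\D$, the model of \cite{AD} is
\begin{equation}\label{eq:model}
 dX_t=\Big(a(X_t)+\sigma(X_t)\beta\big(t,X_\cdot,\operatorname{Law}(X_t),u_t(X_\cdot)\big)\Big)dt+\sigma(X_t)\,dB_t
\end{equation}
on $[0,T]$, with $X_0=x_0$.

The proof rests on one observation: the wall switches off the normal component of the noise and leaves the other components alone. Take the signed distance to $\Gamma$ as the last coordinate, and first let $\beta=0$. The distance has unit volatility in $\D$. On $\Gamma$ its It\^o correction cancels the curvature in $a$, leaving the constant drift $1/(2\gamma)$. Every other drift term lies in the range of the diffusion matrix, so Girsanov's theorem removes it. What remains is a triangular system, in which a scalar sticky Brownian motion drives an ordinary Lipschitz SDE. The same change of drift then inserts $\beta$.

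\subsection{Contribution and outline}

We prove \cite[Thm.~1]{AD} under its original hypotheses, recalled as Assumptions~\ref{as:meas}--\ref{as:lip} below. Uniqueness is obtained among all weak solutions. The argument is simpler than the existing routes in three respects.
\begin{itemize}
\item Two short proofs (Lemma~\ref{lem:flat} and Proposition~\ref{prop:ref}) replace the appeal to \cite{GV}. They treat every starting point at once, without Dirichlet forms, capacities or elliptic regularity.
\item In contrast to Watanabe's method, there is no auxiliary $d$-dimensional reflected equation and no separate boundary noise. Only one scalar process is time-changed.
\item The fixed point is taken among bounded drifts with a supremum norm, where the It\^o isometry gives a contraction in one step. Entropy, Pinsker's inequality and the completeness of a space of measures are not needed.
\end{itemize}
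The individual devices are classical, and the contribution is the short route through them. Making the normal coordinate autonomous is Watanabe's idea. For a flat wall the triangular structure is immediate, and it is exploited in \cite[Sect.~4]{CMN}. Flattening and gluing are standard for reflected diffusions \cite{AO}. The scalar time change is that of \cite{IM,EP}, the second-moment estimate is of the kind used in \cite{MV}, and the weighted norm is Bielecki's.

Section~\ref{sec:prel} fixes notation and states the textbook facts we use. Section~\ref{sec:ref} treats the case $\beta=0$, and Section~\ref{sec:mf} adds the control and the mean field.

\section{Preliminaries}\label{sec:prel}

\subsection{Path space and martingale problems}

Let $\Omega:=C([0,T];\R^d)$, with coordinate process $X$. For $P$ in the set $\mathcal P(\Omega)$ of Borel probability measures, $P(t)$ is the law of $X_t$, and $\mathbb F^P$ is the coordinate filtration completed with the $P$-null sets of $\Omega$. We write $d_{TV}(\mu,\nu):=2\sup_H|\mu(H)-\nu(H)|$, the supremum being over Borel sets. For a continuous local martingale $\Lambda$, put $\mathcal E_t(\Lambda):=\exp(\Lambda_t-\frac12\langle\Lambda\rangle_t)$.

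A \emph{pair} $(\alpha,A)$ consists of two bounded Borel functions on $\R^d$, a vector field $\alpha$ and a field $A$ of symmetric nonnegative matrices.

\begin{definition}
A continuous adapted process $X$, on some probability space with a complete filtration, \emph{solves $(\alpha,A)$ from $x$} if $X_0=x$ and
\begin{equation}\label{eq:M}
 M_t:=X_t-x-\int_0^t\alpha(X_s)\,ds
\end{equation}
is a local martingale with $\langle M\rangle_t=\int_0^tA(X_s)\,ds$. The pair is \emph{well posed} if, for every $x$ and every finite horizon, a solution exists and its law is unique. We also use the word ``solves'' when $\alpha(X_s)$ is replaced by a progressively measurable drift.
\end{definition}

The matrix $\sigma$ is an orthogonal projection, so $\sigma\sigma^*=\sigma$. Solving $(\alpha,\sigma)$ is the same as solving $dX=\alpha\,dt+\sigma\,dB$ weakly. Indeed, given $M$, adjoin an independent Brownian motion $B'$. Then
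\begin{equation}\label{eq:B}
 B:=M+\int_0^\cdot\big(I-\sigma(X_s)\big)\,dB'_s
\end{equation}
is a Brownian motion by L\'evy's theorem, and $\int\sigma\,dB=M$ because $\int(I-\sigma)\,dM$ has zero bracket. The converse is immediate.

\begin{remark}\label{rem:confine}
Suppose that the drift and $A$ vanish whenever $X_t$ is outside a closed set $F$. By It\^o's formula, $f(X_t)$ is constant in $t$ for each $f\in C_c^\infty(F^c)$. Countably many such $f$ separate the points of $F^c$ from one another and from $F$. Hence a solution started in $F$ stays in $F$, and one started outside $F$ does not move.
\end{remark}

Besides It\^o calculus and Girsanov's theorem, we use three standard facts.

\emph{Skorokhod's lemma} \cite[Lemma~VI.2.1]{RY}. Let $f$ be continuous with $f(0)\ge0$. There is exactly one continuous nondecreasing $k$ with $k(0)=0$ such that $f+k\ge0$ and $dk$ is carried by $\{f+k=0\}$. It is $k(t)=\max_{s\le t}f(s)^-$.

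\emph{Knight's theorem} \cite[Thm.~V.1.10]{RY}. Let $W$ be a vector Brownian motion and $N$ a real continuous local martingale in the same filtration, with $N_0=0$ and $\langle N,W\rangle=0$. On an extension of the probability space, $N_t=w(\langle N\rangle_t)$ for a Brownian motion $w$ independent of $W$.

\emph{Localization} \cite[Thm.~6.6.1]{SV}. A pair is well posed if every point of $\R^d$ has a neighborhood on which it coincides with some well-posed pair. (For a finite horizon, apply the cited theorem to the coefficients multiplied by $1_{[0,T]}(t)$.) This is the general principle of gluing local laws at successive exit times. It requires neither continuity nor ellipticity.

\subsection{The distance to the wall}

Let $\rho$ be the signed distance to $\Gamma$, positive in $\D$. Since $\Gamma$ is $C^2$, the function $\rho$ is $C^2$ in a neighborhood of $\Gamma$ \cite{KP}. There $|\nabla\rho|=1$, and $\nabla\rho=-n$ on $\Gamma$. Put $\theta:=1/(2\gamma)$. The definitions of $\kappa$ and $a$ become
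\begin{equation}\label{eq:geom}
 \tr(\pi\nabla^2\rho)=-\kappa,
 \qquad
 a=\Big(\theta+\frac\kappa2\Big)\nabla\rho
 \qquad\text{on }\Gamma .
\end{equation}

\section{Sticky reflected SDEs with boundary diffusion}\label{sec:ref}

In this section we show that $(a,\sigma)$ is well posed. We start with the usual change of drift, in a form that allows $A$ to be singular.

\begin{lemma}\label{lem:drift}
Let $(\alpha,A)$ be well posed, let $P$ be its law from $x$, and let $b$ be a bounded $\mathbb F^P$-progressively measurable $\R^d$-valued process on $\Omega$. Then $(\alpha+Ab,A)$ has a solution from $x$, and every such solution has the law $P^b$ given by
\[
 dP^b:=\mathcal E_T\Big(\int_0^\cdot b_s^*\,dM_s\Big)\,dP .
\]
\end{lemma}

\begin{proof}
Let $M$ be as in \eqref{eq:M} and put $M^b:=M-\int_0^\cdot A(X_s)b_s\,ds$. The exponentials in this proof are martingales, since $b$ and $A$ are bounded. By Girsanov's theorem, $M^b$ is a local martingale under $P^b$, with the same bracket as $M$. This gives existence.

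Conversely, let $X$ be any solution, on a space with probability measure $Q$. Under $dQ_0:=\mathcal E_T(-\int b^*dM^b)\,dQ$ the process $M$ is a local martingale, so $X$ has law $P$. The density $dQ/dQ_0=\mathcal E_T(\int b^*dM)$ is the same function of the path as $dP^b/dP$. Hence $X$ has law $P^b$ under $Q$.
\end{proof}

Next we solve the triangular system. Write points of $\R^d$ as $(y,r)\in\R^{d-1}\times\R$, the $y$-component being absent when $d=1$.

\begin{lemma}\label{lem:flat}
Let $v:\R^d\to\R^{d-1}$ be Lipschitz with $|v|\le\frac12$. Then the pair
\[
 \hat a:=1_{\{r=0\}}\begin{pmatrix}0\\ \theta\end{pmatrix},
 \qquad
 \hat A:=1_{\{r\ge0\}}\begin{pmatrix}I-vv^*&0\\0&0\end{pmatrix}
 +1_{\{r>0\}}\begin{pmatrix}vv^*&v\\v^*&1\end{pmatrix}
\]
is well posed.
\end{lemma}

\begin{proof}
By Remark~\ref{rem:confine}, we need only consider starting points $(y_0,r_0)$ with $r_0\ge0$, and processes $(Y,R)$ with $R\ge0$. The matrix $S:=(I-vv^*)^{1/2}$ is Lipschitz and has a bounded inverse. The process $(Y,R)$ is a solution if and only if
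\begin{align}
 R_t&=r_0+N_t+\theta(t-\tau_t),\qquad \tau_t=\int_0^t1_{\{R_s>0\}}\,ds,\label{eq:R}\\
 Y_t&=y_0+\int_0^tS(Y_s,R_s)\,dW_s+\int_0^tv(Y_s,R_s)\,dN_s,\label{eq:Y}
\end{align}
for a Brownian motion $W$ and a continuous martingale $N$ with $\langle N\rangle=\tau$ and $\langle N,W\rangle=0$. For ``if'', compute the brackets. For ``only if'', let $N$ be the martingale part of $R$ and put $W:=\int S^{-1}(dY-v\,dN)$. The form of $\hat A$ gives $\langle W\rangle_t=tI$ and $\langle N,W\rangle=0$.

Equation \eqref{eq:Y} has Lipschitz coefficients and $d\langle N\rangle_t\le dt$. It\^o's iteration therefore gives a unique solution $Y$, and shows that the law of $(Y,R)$ is determined by that of $(R,N,W)$. It remains to treat \eqref{eq:R}. For a real Brownian motion $w$, put
\[
 \ell(s):=\max_{s'\le s}\big(r_0+w(s')\big)^-,\qquad
 \xi:=r_0+w+\ell,\qquad
 G(s):=s+\ell(s)/\theta .
\]
The function $G$ is a continuous increasing bijection of $[0,\infty)$. We claim that the solutions are given by
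\begin{equation}\label{eq:formula}
 \tau=G^{-1},\qquad N=w\circ\tau,\qquad R=\xi\circ\tau,
 \qquad w\text{ independent of }W .
\end{equation}

\emph{Uniqueness.} Given a solution, Knight's theorem yields $N=w\circ\tau$ with $w$ independent of $W$. The nondecreasing process $\theta(t-\tau_t)$ grows only when $R_t=0$. By Skorokhod's lemma and the continuity of $\tau$, it equals $\ell(\tau_t)$. Thus $G(\tau_t)=t$, and \eqref{eq:formula} holds. This determines the law of $(R,N,W)$.

\emph{Existence.} Take independent Brownian motions $w$ and $W$, and define $\tau,N,R$ by \eqref{eq:formula}. Each $\tau_t\le t$ is a stopping time for $w$. In the filtration $\mathcal F^w_{\tau_t}\vee\mathcal F^W_t$, the process $W$ is a Brownian motion and $N$ is a continuous martingale, with $\langle N\rangle=\tau$ and $\langle N,W\rangle=0$. The identity $G(\tau_t)=t$ is the first equation in \eqref{eq:R}. The zero set of the reflected Brownian motion $\xi$ is Lebesgue-null and carries $d\ell$, so
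\[
 \int_0^t1_{\{R_s>0\}}\,ds=\int_0^{\tau_t}1_{\{\xi(s)>0\}}\,dG(s)=\tau_t .
\]
This is the second equation in \eqref{eq:R}.
\end{proof}

\begin{proposition}\label{prop:ref}
The pair $(a,\sigma)$ in \eqref{eq:coeff} is well posed.
\end{proposition}

\begin{proof}
The pair equals $(0,I)$ in $\D$ and $(0,0)$ outside $\bar\D$, and both of these are well posed. By localization, it suffices to consider a point of $\Gamma$. After a rigid motion, this point is $0$ and $\nabla\rho(0)=e_d$.

Choose $\chi\in C_c^\infty(\R^d)$ equal to $1$ near $0$, and put
\[
 \tilde\rho(x):=x_d+\chi(x/\varepsilon)\big(\rho(x)-x_d\big),
 \qquad
 \Psi(x):=\big(x_1,\dots,x_{d-1},\tilde\rho(x)\big).
\]
The function $\rho(x)-x_d$ and its gradient vanish at $0$, so $|\nabla\tilde\rho-e_d|\le\frac12$ everywhere if $\varepsilon$ is small. Then $\Psi$ is a $C^2$ diffeomorphism of $\R^d$, equal to the identity outside a compact set, and $v:=(\partial_1\tilde\rho,\dots,\partial_{d-1}\tilde\rho)^*\circ\Psi^{-1}$ satisfies the hypotheses of Lemma~\ref{lem:flat}. It\^o's formula for $\Psi$ and $\Psi^{-1}$ transforms pairs pointwise and preserves well-posedness. So it is enough to show that the image of $(a,\sigma)$ under $\Psi$ agrees near $0$ with a well-posed pair.

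Near $0$ we have $\tilde\rho=\rho$, so $\D$ and $\Gamma$ correspond to $\{r>0\}$ and $\{r=0\}$. Since $|\nabla\rho|=1$, the Jacobian matrix $J$ of $\Psi$ satisfies
\[
 JJ^*=\begin{pmatrix}I&v\\v^*&1\end{pmatrix},
 \qquad
 J\nabla\rho=\begin{pmatrix}v\\1\end{pmatrix}.
\]
The image diffusion matrix is therefore $J\sigma J^*=\hat A$. By \eqref{eq:geom}, the image drift is
\[
 Ja+\tfrac12\tr(\sigma\nabla^2\rho)\,e_d
 =\hat a+1_{\{r>0\}}\begin{pmatrix}0\\ \frac12\Delta\rho\end{pmatrix}
 +1_{\{r=0\}}\begin{pmatrix}(\theta+\frac\kappa2)v\\0\end{pmatrix}.
\]
On $\{r>0\}$ we have $\hat A\ge\frac12I$, and on $\{r=0\}$ the upper block of $\hat A$ is $I-vv^*\ge\frac34I$. Near $0$, the image drift is thus $\hat a+\hat Ah$ for a bounded Borel function $h$, which we extend by zero. The pair $(\hat a+\hat Ah,\hat A)$ is well posed by Lemmas~\ref{lem:drift} and~\ref{lem:flat}.
\end{proof}

\section{Sticky reflected SDEs of mean-field type}\label{sec:mf}

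Fix $x_0\in\bar\D$. Let $\PP$ be the law of $(a,\sigma)$ from $x_0$, and put $\mathbb F:=\mathbb F^{\PP}$. By Remark~\ref{rem:confine}, $\PP$ is carried by $\Omega_0:=C([0,T];\bar\D)$.

\begin{definition}
Given $U\subset\R^d$, the set $\mathcal U$ of \emph{admissible controls} consists of the $\mathbb F$-progressively measurable maps $u:[0,T]\times\Omega\to U$.
\end{definition}

Let $\beta:[0,T]\times\Omega\times\mathcal P(\R^d)\times U\to\R^d$ be measurable. The assumptions of \cite{AD} are as follows, with a fixed constant $C>0$.

\begin{assumption}\label{as:meas}
The process $\beta(t,X_\cdot,Q(t),u_t)$ is $\mathbb F$-progressively measurable whenever $Q\in\mathcal P(\Omega)$ and $u\in\mathcal U$.
\end{assumption}

\begin{assumption}\label{as:growth}
For all values of the arguments,
\[
 |\beta(t,\omega,\mu,u)|\le C\Big(1+\sup_{s\le T}|\omega(s)|+\int|y|\,\mu(dy)\Big).
\]
\end{assumption}

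\begin{assumption}\label{as:lip}
For all values of the arguments,
\[
 |\beta(t,\omega,\mu,u)-\beta(t,\omega,\mu',u)|\le C\,d_{TV}(\mu,\mu').
\]
\end{assumption}

Fix $u\in\mathcal U$, and put $m:=\max_{x\in\bar\D}|x|$ and $K:=C(1+2m)$. Let $\mathcal B$ be the set of $\mathbb F$-progressively measurable maps $b:[0,T]\times\Omega\to\R^d$ with $|b|\le K$ everywhere. It is complete for the norm
\[
 \|b\|:=\sup_{t,\omega}e^{-\lambda t}|b_t(\omega)|,
 \qquad \lambda:=2C^2e^{4K^2T}.
\]
For $b\in\mathcal B$, the measure $\PP^b$ of Lemma~\ref{lem:drift} is equivalent to $\PP$, and hence carried by $\Omega_0$. For any $Q\in\mathcal P(\Omega)$ carried by $\Omega_0$, put
\[
 \beta^Q_t:=1_{\Omega_0}\,\beta\big(t,X_\cdot,Q(t),u_t\big).
\]
Since $\Omega\setminus\Omega_0$ is $\PP$-null, Assumptions~\ref{as:meas} and~\ref{as:growth} give $\beta^Q\in\mathcal B$.

\begin{proposition}\label{prop:fix}
Under Assumptions~\ref{as:meas}--\ref{as:lip}, the map $\Phi(b):=\beta^{\PP^b}$ has exactly one fixed point in $\mathcal B$.
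\end{proposition}

\begin{proof}
Let $b,c\in\mathcal B$. Write $E^c$ for expectation under $\PP^c$, and $M^c$ for the martingale part of $X$ under $\PP^c$. The density process of $\PP^b$ with respect to $\PP^c$ is $Z=\mathcal E(\Lambda)$, where $\Lambda:=\int(b-c)^*dM^c$. Since $Z^2=\mathcal E(2\Lambda)e^{\langle\Lambda\rangle}$, we have $E^c[Z_s^2]\le e^{4K^2T}$. By the Cauchy--Schwarz inequality and the It\^o isometry,
\begin{align*}
 d_{TV}\big(\PP^b(t),\PP^c(t)\big)^2
 &\le E^c\big[(Z_t-1)^2\big]
 =E^c\int_0^tZ_s^2\,|\sigma(X_s)(b_s-c_s)|^2\,ds\\
 &\le e^{4K^2T}\,\frac{e^{2\lambda t}}{2\lambda}\,\|b-c\|^2 .
\end{align*}
Assumption~\ref{as:lip} and the choice of $\lambda$ give $\|\Phi(b)-\Phi(c)\|\le\frac12\|b-c\|$. Banach's fixed point theorem completes the proof.
\end{proof}

We can now prove \cite[Thm.~1]{AD}. A weak solution may live on any filtered probability space on which the integrands in \eqref{eq:model} are progressively measurable and the integrals exist. No absolute continuity with respect to $\PP$ is assumed.

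\begin{theorem}\label{thm:main}
Let $\D$ be a non-empty bounded open set with $C^2$ boundary, let $\gamma>0$ and $x_0\in\bar\D$, and let Assumptions~\ref{as:meas}--\ref{as:lip} hold. For every $u\in\mathcal U$, equation \eqref{eq:model} has a weak solution on $[0,T]$, and all weak solutions have the same law $\PP^u$. This law is equivalent to $\PP$ and carried by $C([0,T];\bar\D)$. In particular,
\[
 \int_\Omega\sup_{t\le T}|X_t|^p\,d\PP^u\le\max_{x\in\bar\D}|x|^p,
 \qquad 1\le p<\infty .
\]
\end{theorem}

\begin{proof}
Let $b$ be the fixed point of $\Phi$, and put $\PP^u:=\PP^b$. By Lemma~\ref{lem:drift}, the coordinate process solves $(a+\sigma b,\sigma)$ under $\PP^u$. On $\Omega_0$ we have $b_t=\beta(t,X_\cdot,\PP^u(t),u_t)$. With the Brownian motion \eqref{eq:B} built from the martingale part $M^b$, this is a weak solution of \eqref{eq:model}. Its law is equivalent to $\PP$ and carried by $\Omega_0$, which gives the moment bound.

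Now let $Q$ be the law of any weak solution. By Remark~\ref{rem:confine}, $Q$ is carried by $\Omega_0$, so the process solves $(a+\sigma\beta^Q,\sigma)$. Lemma~\ref{lem:drift} gives $Q=\PP^{\beta^Q}$, and therefore $\Phi(\beta^Q)=\beta^Q$. By Proposition~\ref{prop:fix}, $\beta^Q=b$, and hence $Q=\PP^u$.
\end{proof}

\begin{remark}
In \cite{AD} the likelihood is written as $\mathcal E_T(\int\beta^*dB)$. By Girsanov's theorem this also adds the drift $\sigma\beta$, so by Lemma~\ref{lem:drift} it induces the same law of $X$ as our likelihood. The measure $\PP^u$ is thus the one on which the control problem of \cite{AD} is posed.
\end{remark}

\section{Conclusion and discussion}

For a bounded $C^2$ domain and a drift satisfying Assumptions~\ref{as:meas}--\ref{as:lip}, well-posedness of the crowd model reduces to the scalar formula \eqref{eq:formula}, a Lipschitz SDE and a contraction. No smoothness beyond $C^2$ is needed, because the Lipschitz equation involves only first derivatives of the distance function. The second derivatives either cancel or enter a drift that Girsanov's theorem removes.

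The maximum principle and the particle approximation of \cite{AD} are separate results and have not been revisited here. Our argument also uses that the stickiness is constant, since this makes \eqref{eq:R} autonomous. It does not cover the extension to controlled stickiness proposed in \cite{AD}.

\end{document}
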